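# The Complexity of Checking Local Optimality in Hidden Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonconvex problem is hidden convex if it has an exact and tractable convex reformulation. Song, Xia and Liu asked whether local optimality can be checked in polynomial time for such problems. They left the question open even for one trust-region subproblem joined with a convex program. We determine the complexity for every number $r$ of trust regions. Under LICQ and a nondegeneracy assumption, checking local optimality is polynomial-time equivalent to deciding whether a polynomial in $r-1$ variables, given by a straight-line program, is positive on the unit ball. For one trust region, the check takes polynomially many arithmetic operations and is equivalent to PosSLP in the bit model. For two it is strongly coNP-hard, and for arbitrarily many it is complete for the universal theory of the reals. Global optimality of the same points can be checked in polynomial time.

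*MSC:* 90C26, 90C46, 90C60, 68Q17.

## 1. Introduction

In convex optimization, local and global optimality coincide. Without convexity, even local optimality is hard to check, already for quadratic programs [13, 14]. Hidden convex problems lie between the two. Their global minimizers come from a convex reformulation, but they may have other local minimizers. Song, Xia and Liu [18] raised the following question.

**Question 1.1.** Can local optimality be checked in polynomial time for hidden convex optimization?

The model case is the trust-region subproblem
$$\min\{\tfrac12x^THx+c^Tx:\ x^Tx\le\Delta\}.\tag{TRS}$$
Its global minimizers are the KKT points at which the Hessian of the Lagrangian is positive semidefinite [12]. Martínez [11] gave separate necessary and sufficient conditions for a local non-global minimizer. The gap between them led Tao and An [16] to remark that, paradoxically, global optimality was the easier property to check. Wang and Xia [24] closed the gap: the standard second-order sufficient condition holds at every local non-global minimizer of (TRS). There are similar results for the $p$-regularized subproblem [8] and the generalized trust-region subproblem [23].

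To test Question 1.1, the authors of [18] joined (TRS) with a convex program. We allow $r$ trust regions:
$$\begin{array}{cl}\min&\sum_{i=1}^r\left(\tfrac12x_i^TH_ix_i+c_i^Tx_i\right)+f_0(y)\\ \text{s.t.}&x_i^Tx_i+f_i(y)\le0,\quad i=1,\dots,r,\\ &f_j(y)\le0,\quad j=r+1,\dots,k.\end{array}\tag{TRS-C$_r$}$$
Here $x_i\in\mathbb R^{n_i}$, $H_i=H_i^T\not\succeq0$, and the $f_j$ are convex polynomials of fixed degree. All data are rational. The case $r=1$ is the problem (TRS-C) of [18]. That paper characterizes local non-global minimizers for some problems with scalar $y$, and leaves Question 1.1 open for (TRS-C). We answer a more precise question.

**Question 1.2.** How does the complexity of checking local optimality for (TRS-C$_r$) depend on $r$?

A *straight-line program* (SLP) computes a polynomial from its variables and the constant $1$ by a sequence of operations $+,-,\times$. Consider the following problem.

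> **POS$_s$:** Given an SLP for $P\in\mathbb Z[w_1,\dots,w_s]$, is $P(w)>0$ whenever $\|w\|\le1$?

POS$_0$ is the problem PosSLP of deciding whether an SLP computes a positive integer. The class $\mathrm P^{\mathrm{PosSLP}}$ consists of the decision problems solvable with polynomially many exact arithmetic operations and comparisons [2]. Whether PosSLP is in P is open.

Our main result uses two assumptions from Section 2. The first is the linear independence constraint qualification (LICQ). For $r=1$, the part of the second that we need holds whenever $f_0$ is strongly convex.

**Theorem 1.** *Consider (TRS-C$_r$) and a rational KKT point satisfying Assumptions 1 and 2. Its global optimality can be decided in polynomial time. For every $r\ge1$, deciding its local optimality is polynomial-time Turing equivalent to* POS$_{r-1}$. *Moreover:*

*(a) For $r=1$, local optimality can be decided with polynomially many arithmetic operations and comparisons, even without Assumption 2(b). It can be decided in polynomial time in the bit model if and only if* PosSLP $\in$ P.

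*(b) For every $r\ge2$, deciding local optimality is strongly coNP-hard.*

*(c) If $r$ is part of the input, deciding local optimality is $\forall\mathbb R$-complete.*

*All lower bounds hold with scalar $x_i$, affine $f_0$, convex quadratic constraints, a compact feasible set and strict complementarity.*

Thus the answer to Question 1.1 is negative unless P = NP. Under the same hypothesis, the paradox of Tao and An, which fails for (TRS), is true for two trust regions joined with a convex program.

The main difficulty in the lower bound is that only $r$ scalar variables enter nonconvexly, however long the SLP is. All multiplications must therefore be carried out by convex constraints, and the curvature that makes these constraints convex must cancel exactly. In the upper bound we do not assume strict complementarity, so there may be exponentially many active sets near the given point.

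Several other results are related. Ahmadi and Zhang [1] check local optimality of cubic polynomials in polynomial time. Higher-order tests for a one-dimensional Hessian kernel are given in [4, 5]; Example 1 shows that (TRS-C) can require exponential order. Kontogiannis, Pagourtzis and Panageas [9] find a threshold between one and two negative eigenvalues for *finding* a local minimizer of a linearly constrained quadratic program. Those programs are NP-hard to solve globally. Tarasov and Vyalyi [20] reduce PosSLP to semidefinite feasibility.

Section 2 treats global optimality, and Section 3 collects two facts about SLPs. Sections 4 and 5 prove the upper bounds, and Section 6 proves the lower bounds. Section 7 lists open questions.

**Notations.** $\|\cdot\|$ is the Euclidean norm or the induced operator norm. $\forall\mathbb R$ is the class of problems that reduce in polynomial time to deciding a universal sentence over the reals. A *tiny* number is $2^{-2^e}$, where $e$ is bounded by a polynomial in the input length. It is obtained from $1/2$ by $e$ squarings.

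## 2. Global Optimality Condition

Write $u=(x_1,\dots,x_r,y)$. Let $p(u)$ be the objective and $g_j(u)\le0$, $j=1,\dots,k$, the constraints. Fix a rational feasible point $u^*$ with active set $A$.

**Assumption 1.** The gradients $\nabla g_j(u^*)$, $j\in A$, are linearly independent.

Under this assumption, linear algebra decides whether $u^*$ is a KKT point. If it is not, it is not a local minimizer. So we assume that it is one. Its multipliers $\mu_j\ge0$ in the Lagrangian $L=p+\sum_j\mu_jg_j$ are unique and rational.

**Assumption 2.**

(a) $\nabla^2_{yy}L(u^*)$ is positive definite on $\{t:\nabla f_j(y^*)^Tt=0\text{ whenever }\mu_j>0\}$.

(b) For each $i\le r$, $H_i+2\mu_iI$ is positive definite on the orthogonal complement of $x_i^*$.

Both assumptions can be tested in polynomial time. Part (b) is vacuous for a nonzero scalar $x_i^*$. The next result is the argument of [18, Theorems 1 and 2], applied to each block.

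**Theorem 2.** *Under Assumption 1, $u^*$ is a global minimizer if and only if $H_i+2\mu_iI\succeq0$ for all $i\le r$.*

*Proof.* If the condition holds, $L$ is convex and minimized at $u^*$. Then $p(u)\ge L(u)\ge L(u^*)=p(u^*)$ for all feasible $u$.

Conversely, put $\theta_i=-\lambda_{\min}(H_i)/2>0$ and $F=p+\sum_{i\le r}\theta_ig_i$. The function $F$ is convex, and $F\le p$ on the feasible set. From any feasible point, move each $x_i$ along an eigenvector $v_i$ for $\lambda_{\min}(H_i)$ with $c_i^Tv_i\le0$ until $g_i=0$. This does not increase $F$, and it ends at a feasible point where $F=p$. So $F$ and $p$ have the same infimum.

A global minimizer $u^*$ of $p$ therefore minimizes $F$ and has $g_i(u^*)=0$ for $i\le r$. The KKT conditions for $F$ and the uniqueness of $\mu$ give $\mu_i\ge\theta_i$. ∎

**Remark 1.** Minimizing $F$ over the feasible set is an exact convex reformulation, so (TRS-C$_r$) is hidden convex for every $r$.

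## 3. Positivity of Straight-Line Programs

An *extended SLP* may also use rational constants and the operation $\max$, hence also $\min$ and $|\cdot|$.

**Lemma 1.** *Let $S\subseteq\mathbb R$ be defined by an existential formula over the reals of polynomial length, possibly involving extended SLPs. From a bound on that length one can compute a tiny $\delta$ such that $(0,4\delta]$ is either contained in $S$ or disjoint from $S$. In particular, if $S=[m,\infty)$, then $m\le0$ or $m>4\delta$.*

*Proof.* Introduce one quantified variable for each operation and clear denominators. This gives an existential formula in $n$ variables, with integer polynomials of degree at most $2$ and coefficient length at most $\tau$. Both $n$ and $\tau$ are polynomially bounded.

By [3, Theorem 14.16], $S$ has a quantifier-free description by univariate integer polynomials of coefficient length $\tau2^{O(n)}$. Cauchy's bound shows that their nonzero roots have modulus at least $2^{-\tau2^{O(n)}}$. ∎

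A tiny number has a short SLP, so it may occur in the formula of a later application of Lemma 1. We nest only a constant number of applications.

**Lemma 2.** *Let $s\ge1$ and let an extended SLP compute $F(b,w)$. In polynomial time one can construct an instance of* POS$_s$ *whose answer is yes if and only if $F>0$ on $\{0,1\}^l\times[-1,1]^s$.*

*Proof.* We first remove the bits. Let $\pi(v)=\min\{1,\max\{0,v\}\}$. As $w$ ranges over the unit ball, the vector with entries $v_i=\pi(sw_i)$ ranges over $[0,1]^s$. Put $a_0=v_1$ and
$$b_j=\pi(3a_{j-1}-1),\qquad a_j=\pi(3a_{j-1}-2b_j),\qquad j=1,\dots,l.$$
Every $(b,a_l)\in\{0,1\}^l\times[0,1]$ is attained, by taking $a_{j-1}=(a_j+2b_j)/3$. Hence the required positivity holds exactly when
$$F_1(w)=\max\Big\{F(b,2a_l-1,2v_2-1,\dots,2v_s-1),\ \sum_jb_j(1-b_j)\Big\}$$
is positive on the ball. This function is continuous and nonnegative. By Lemma 1, its minimum is zero or exceeds $4\delta$, for a tiny $\delta$.

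We next remove $\max$, using the scaled Newton iteration for the sign function (see [7]). Let $\epsilon=2^{-2^q}$. Let $\chi$ be the composition of the maps
$$v\mapsto\frac{2\sqrt\kappa\,v}{\kappa+v^2}$$
for $\kappa=2^{-2^q},2^{-2^{q-1}},\dots,2^{-2}$, followed by $q$ such maps with $\kappa=1$. Each map is odd, preserves signs and is bounded by $1$. Each of the first $q$ sends $[\kappa,1]$ into $[\sqrt\kappa,1]$. Each of the last $q$ replaces $1-v$ by at most $(1-v)^2$. Thus $\chi([\epsilon,1])\subseteq[1-\epsilon,1]$, and
$$\big|v\chi(v)-|v|\big|\le\epsilon\quad\text{on }[-1,1].$$

Choose $M\ge16$, the reciprocal of a tiny number, so that $M/4$ bounds all intermediate values of $F_1$ on the ball. Write $\max\{a,b\}=(a+b+|a-b|)/2$ and replace each $|v|$ by $v\chi(v/M)$. By induction, the error after $i$ operations is at most $M^i\epsilon$, as long as this is at most $1$. A suitable tiny $\epsilon$ therefore gives a rational function $F_2$ with $|F_2-F_1|\le\delta$ on the ball. Then $F_2-2\delta$ is positive on the ball exactly when $F_1$ is.

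All divisions are by everywhere positive quantities. So each intermediate value can be carried as a pair of integer polynomials, a numerator and a positive denominator. The numerator of $F_2-2\delta$ is the required instance. ∎

**Corollary 1.** POS$_s$ *is coNP-hard for every $s\ge1$.*

*Proof.* Let $F(b)$ count the clauses of a 3-CNF formula that $b$ violates. ∎

Corollary 1 is a version of the known NP-hardness of detecting real roots of univariate SLPs [15].

## 4. Checking Local Optimality: General Case

Translate so that $u^*=0$ and $p(0)=0$. Define
$$W=\{j\in A:\mu_j=0\},\qquad T=\{v:\nabla g_j(0)^Tv=0\text{ for }j\in A\setminus W\},\qquad G=\nabla^2L(0).$$
Let $\Lambda$ send $v=(s_1,\dots,s_r,t)$ to $\big((x_i^*)^Ts_i\big)_{i\le r}\in\mathbb R^r$, where the $x_i^*$ are the blocks of the point before translation. Assumption 2 gives
$$G\succ0\ \text{ on }\ T\cap\ker\Lambda.\tag{1}$$
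Lemma 3 and Theorems 3 and 4(a) use only LICQ and (1).

Take a rational basis of $T$ extending one of $T\cap\ker\Lambda$. A Schur complement in this basis yields an integer $K>0$ of polynomial bit length such that $G_K=G+K\Lambda^T\Lambda$ is positive definite on $T$. For $z\in\mathbb R^r$, put
$$p_z(u)=p(u)+\tfrac K2\|\Lambda u-z\|^2.$$
This penalty, with scalar $z$, is also used in [9].

Let $\xi=(u,\nu)$, where $\nu\in\mathbb R^A$ is the change in the multipliers. For $J\subseteq W$ with indicator vector $b$, define
$$\Psi_J(\xi)=\Big(\nabla p(u)+K\Lambda^T\Lambda u+\sum_{j\in A}(\mu_j+\nu_j)\nabla g_j(u),\ \ \big((1-b_j)g_j(u)+b_j\nu_j\big)_{j\in A}\Big).$$
The KKT equations for $p_z$, with the constraints in $J$ released, are
$$\Psi_J(\xi)=(K\Lambda^Tz,0).\tag{2}$$

We have $\Psi_J(0)=0$, and $D_J=\Psi_J'(0)$ is nonsingular. Indeed, a kernel vector $(v,\nu)$ satisfies $v\in T$ and $v^TG_Kv=0$. So $v=0$, and then $\nu=0$ by LICQ.

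Choose an integer $C\ge\max\{4,r,|A|,K\|\Lambda\|\}$ that bounds the following for every $J$:

- the norms of $\Psi_J'$ and $\Psi_J''$ on the unit ball;
- the norm of $D_J^{-1}$;
- the norm of the inverse of every nonsingular square submatrix of $D_J^{-1}$.

Cramer's rule and Hadamard's inequality give such a $C$ of polynomial bit length, without enumerating the sets $J$. Put $\eta=1/(2C^2)$.

We combine Newton's method with the separation bound of Lemma 1, as Tiwari [22] did for sums of square roots.

**Lemma 3.** *Let $J\subseteq W$ and $\|z\|\le C^{-20}$.*

*(a) On the ball $\|\xi\|\le\eta$ we have $\|\xi-\xi'\|\le2C\|\Psi_J(\xi)-\Psi_J(\xi')\|$. Equation (2) has a unique solution $\xi_J(z)$ in this ball. It is continuous in $z$, and $\|\xi_J(z)\|\le2C^2\|z\|$.*

*(b) For every tiny $\epsilon$, one can construct in polynomial time an SLP with rational constants that maps each such $(b,z)$ to within $\epsilon$ of $\xi_J(z)$.*

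*Proof.* (a) On the ball, $\|I-D_J^{-1}\Psi_J'(\xi)\|\le C^2\eta=1/2$. This gives the first inequality, and also $\|\Psi_J'(\xi)^{-1}\|\le2C$. Let $\zeta$ be the right side of (2). The map $\xi\mapsto\xi-D_J^{-1}(\Psi_J(\xi)-\zeta)$ is a contraction of the ball, because $C^2\|z\|\le\eta/2$. The remaining claims follow.

(b) Let $\epsilon=2^{-2^n}$. Starting from $\xi_0=0$, iterate
$$\xi_{i+1}=\xi_i-X_i(\Psi_J(\xi_i)-\zeta),$$
where $X_i$ approximates the inverse of $D=\Psi_J'(\xi_i)$. Obtain it from $X=D^T/C^2$ by the Newton–Schulz iteration $X\leftarrow(2I-XD)X$. Each step squares $I-XD$, whose initial norm is at most $1-1/(4C^4)$. After $O(n+\log C)$ steps, $\|I-X_iD\|\le\epsilon/2$ and $\|X_i\|\le4C$.

Put $e_i=4C^2\|\xi_i-\xi_J(z)\|$. Then $e_0\le1/2$, and Taylor's formula gives
$$e_{i+1}\le\tfrac\epsilon2e_i+\tfrac12e_i^2.$$
By induction, $e_i\le2^{-2^i}$ for $i\le n$, and the iterates stay in the ball. All steps are polynomial operations in $(b,z)$. ∎

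The values of $p_z$ and $g_j$ at $\xi_J(z)$ can therefore also be computed to any tiny accuracy.

For $\|z\|\le C^{-20}$, let $\mathcal K(z)$ be the set of those points $\xi_J(z)=(u,\nu)$, $J\subseteq W$, that satisfy $g_j(u)\le0$ and $\nu_j\ge0$ for all $j\in W$. This set has a description of polynomial length: $\|\xi\|\le\eta$, the first block of (2), $g_j=0$ on $A\setminus W$, and $g_j\le0\le\nu_j$, $\nu_jg_j=0$ on $W$.

Finally, let
$$\Sigma=\{(w,\pm(1-\|w\|_\infty)):\ w\in[-1,1]^{r-1}\}.$$
This is the unit sphere of a norm on $\mathbb R^r$. For $r=1$ it is $\{-1,1\}$. We can now state a necessary and sufficient condition for local optimality.

**Theorem 3.** *One can compute tiny numbers $\rho\le C^{-21}$ and $\delta$ with the following properties.*

*(a) If $0$ is a local minimizer, then $p_z(u)\ge0$ for all $z\in\rho\Sigma$ and $(u,\nu)\in\mathcal K(z)$.*

*(b) Otherwise, $p_z(u)<-2\delta$ for some $z\in\rho\Sigma$ and $(u,\nu)\in\mathcal K(z)$.*

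*(c) If $r=1$, both $\mathcal K(\rho)$ and $\mathcal K(-\rho)$ are nonempty.*

*Proof.* Since $G_K\succ0$ on $T$, the second-order sufficient condition holds for $p_0$ at $0$. So $0$ is the unique minimizer of $p_0$ on a compact neighborhood $\mathcal N$ of $0$ in the feasible set.

As $z\to0$, the minimizers of $p_z$ on $\mathcal N$ tend to $0$. By LICQ they are eventually KKT points, with multipliers tending to $\mu$. In particular, the constraints in $A\setminus W$ stay active. Hence, for all sufficiently small $z$, every such minimizer gives an element of $\mathcal K(z)$.

Define
$$S=\{t\in(0,C^{-21}]:\ p_z(u)<0\text{ for some }z\in t\Sigma,\ (u,\nu)\in\mathcal K(z)\}.$$
We claim that $0$ fails to be a local minimizer exactly when $S$ contains arbitrarily small numbers.

If it does, the corresponding points $u$ tend to $0$ by Lemma 3(a). They are eventually feasible, and $p(u)\le p_z(u)<0$.

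Conversely, let $u^n\to0$ be feasible with $p(u^n)<0$, and put $z^n=\Lambda u^n$. For large $n$ we have $\min_{\mathcal N}p_{z^n}\le p(u^n)<0$. Thus $z^n\ne0$, and the minimizers give elements of $S$ tending to $0$. This proves the claim.

Lemma 1 now gives a tiny $\rho$ that lies in $S$ exactly when $0$ is not a local minimizer. Every smaller tiny number has the same property. This proves (a).

For (c), apply Lemma 1 to the set of $t$ with $\mathcal K(t)$ and $\mathcal K(-t)$ nonempty, and decrease $\rho$ if necessary. For (b), apply it to the set of $t$ such that $p_z(u)<-t$ for some $z\in\rho\Sigma$ and $(u,\nu)\in\mathcal K(z)$. ∎

**Theorem 4.** *(a) For $r\ge2$, under Assumptions 1 and 2, deciding local optimality reduces in polynomial time to one instance of* POS$_{r-1}$.

*(b) For arbitrary $r$, and without these assumptions, deciding local optimality is in $\forall\mathbb R$.*

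*Proof.* (a) For $J\subseteq W$ and $z\in\rho\Sigma$, write $\xi_J(z)=(u,\nu)$. Let $V(J,z)$ be the largest of the numbers
$$p_z(u)+\delta,\qquad g_j(u)\ \ (j\in W),\qquad-\nu_j\ \ (j\in W).$$
Its minimum $m$ is attained. By Theorem 3, $0$ is a local minimizer exactly when $m>0$.

The set $[m,\infty)$ has a short existential description, with $J$ encoded by the equations $b_j(1-b_j)=0$. So $m\le0$ or $m>4\delta'$ for a tiny $\delta'$.

Parametrize $\rho\Sigma$ by one bit and a point of $[-1,1]^{r-1}$. Lemma 3(b) gives an extended SLP $\widehat V$ with $|\widehat V-V|\le\delta'$. Apply Lemma 2 to $\widehat V-2\delta'$.

(b) Apply Lemma 1 to the set of $t>0$ for which some feasible $u$ has $\|u\|\le t$ and $p(u)<0$. It gives a tiny radius such that local optimality is equivalent to $p\ge0$ at all feasible points within that radius. This is a universal sentence of polynomial length. ∎

## 5. Checking Local Optimality: Single Trust-Region Case

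For $r=1$, no real variable is left to encode the set $J$, so the active set has to be computed. We fix one index at a time by rescaling and rounding. This idea comes from Tardos [21] and its quadratic version by Granot and Skorin-Kapov [6].

**Theorem 5.** *Under Assumptions 1 and 2(a), local optimality for (TRS-C$_1$) can be decided with polynomially many arithmetic operations and comparisons. Hence the problem is in* $\mathrm P^{\mathrm{PosSLP}}$.

*Proof.* We first dispose of Assumption 2(b). If $H_1+2\mu_1I\succeq0$, accept by Theorem 2. Otherwise, suppose that the point is a local minimizer.

If $g_1$ were inactive or $x_1^*$ were zero, every direction $(s,0)$ would be tangent to all active constraints. The second-order necessary condition would then give $H_1+2\mu_1I\succeq0$. So $g_1$ is active and $x_1^*\ne0$. It follows that $x_1^*$ is a local non-global minimizer of (TRS) with $\Delta=\|x_1^*\|^2$, and Assumption 2(b) holds by [24].

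We may therefore reject if 2(b) fails. From now on we use only LICQ and (1).

Fix $z=\pm\rho$ and any $\bar\xi=(\bar u,\bar\nu)\in\mathcal K(z)$. We maintain a partition $W=J\cup O\cup U$ such that
$$\bar\nu_j=0\ \ (j\in J),\qquad g_j(\bar u)=0\ \ (j\in O).$$
Initially $U=W$. If $U$ is empty, then $\bar\xi=\xi_J(z)$ and we stop.

Otherwise, let $\sigma=-(g_j(\bar u))_{j\in U}\ge0$. Let $E_U$ embed $\mathbb R^U$ in the coordinates indexed by $U$, and put
$$q=E_U^T\xi_J(z),\qquad Q=-E_U^TD_J^{-1}E_U.$$
We have $\Psi_J(\bar\xi)-\Psi_J(\xi_J(z))=-E_U\sigma$. By Lemma 3(a), both points have norm at most $2C^2\rho$, and their distance is at most $2C\|\sigma\|$. Linearizing at $0$ gives
$$\bar\nu_U=q+Q\sigma+e,\qquad\|e\|\le4C^5\rho\|\sigma\|\le C^{-14}\|\sigma\|.\tag{3}$$

The rational matrix $Q$ is symmetric positive definite. To see this, for $a\in\mathbb R^U$ let $v_a$ be the first block of $-D_J^{-1}E_Ua$. Then $v_a\in T$, and $\nabla g_j(0)^Tv_a=-a_j$ for $j\in U$. Multiplying the first block equation for $a$ by $v_{a'}^T$ gives $a'^TQa=v_{a'}^TG_Kv_a$. By the choice of $C$, we have $C^{-1}I\preceq Q\preceq CI$.

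Since $\sigma^T\bar\nu_U=0$, equation (3) yields
$$\|\sigma\|\le2C\|q\|,\qquad\|e\|\le C^{-12}\|q\|_\infty.$$
If $q=0$, then $\sigma=0$, so $\bar\xi=\xi_J(z)$ and we stop. By Lemma 1, a nonzero $\|q\|_\infty$ exceeds a tiny number independent of $J$ and $U$. Lemma 3(b) therefore lets us decide whether $q=0$.

If $q\ne0$, the same lemma and bisection give a rational vector $\tilde q$ of polynomial bit length within $C^{-12}$ of $q/\|q\|_\infty$. Solve the linear complementarity problem
$$\tilde\nu=\tilde q+Q\tilde\sigma,\qquad\tilde\sigma\ge0,\quad\tilde\nu\ge0,\quad\tilde\sigma^T\tilde\nu=0.$$
This is a rational convex quadratic program, so it can be solved exactly in polynomial time [10].

The pair $(\sigma',\nu')=(\sigma,\bar\nu_U)/\|q\|_\infty$ solves the same problem with $\tilde q$ replaced by $q'=(q+e)/\|q\|_\infty$. Here $\|\tilde q-q'\|\le C^{-11}$. From $(\tilde\sigma-\sigma')^T(\tilde\nu-\nu')\le0$ we obtain
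$$\|\tilde\sigma-\sigma'\|\le C^{-10},\qquad\|\tilde\nu-\nu'\|\le C^{-8}.$$
Also, $1/2\le\|q'\|\le\|\nu'\|+C\|\sigma'\|$, so some entry of $(\sigma',\nu')$ is at least $1/(2C^2)$. A largest entry of $(\tilde\sigma,\tilde\nu)$ therefore marks a positive entry of $(\sigma',\nu')$.

If it marks $\sigma'_j$, then $\bar\nu_j=0$, and we move $j$ from $U$ to $J$. If it marks $\nu'_j$, then $g_j(\bar u)=0$, and we move $j$ from $U$ to $O$.

After at most $|W|$ rounds we have $\bar\xi=\xi_J(z)$. The computation does not depend on the choice of $\bar\xi$, so $\mathcal K(z)=\{\xi_J(z)\}$. Evaluate $p_z$ there with error less than $\delta$. By Theorem 3, the point is a local minimizer exactly when the computed value exceeds $-\delta$ for both signs of $z$. ∎

## 6. Checking Local Optimality: Lower Bounds in the Quadratic Case

We use the following standard observation. Suppose that LICQ and strict complementarity hold at a KKT point. Complete the active constraint functions to local coordinates. In these coordinates, $\partial p/\partial g_j$ is close to $-\mu_j<0$. So the point is a local minimizer, or a strict one, exactly when it is so on the *active manifold*, where all active constraints hold with equality.

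The first step makes an SLP homogeneous.

**Lemma 4.** *From an instance of* POS$_{r-1}$ *one can construct in polynomial time positive integer weights $d_1,\dots,d_N$, with $d_1=\dots=d_r=1$, and quadratic forms $Q_l(v_1,\dots,v_{l-1})$ for $r<l\le N$, such that:*

*(a) The coefficients of $Q_l$ are integers of modulus at most $2$, and each monomial $v_iv_j$ of $Q_l$ has $d_i+d_j=d_l$.*

*(b) Put $\Phi_l(z)=z_l$ for $l\le r$ and $\Phi_l=Q_l(\Phi_1,\dots,\Phi_{l-1})$ otherwise. The form $\Phi=\Phi_{N-1}\Phi_N$ is positive definite for a yes-instance, and takes a negative value for a no-instance.*

*Proof.* By Lemma 1, the minimum of $P$ on the ball is at most $0$ or exceeds $4\delta$, for a tiny $\delta$. Replace $P$ by $P/\delta-1$. The minimum is then negative in a no-instance and still positive in a yes-instance.

The map $w_i=2z_iz_r/\|z\|^2$, $i<r$, sends $\mathbb R^r\setminus\{0\}$ onto the unit ball. Represent each value of the SLP as a quotient $X/Y$ of forms of equal degree, where $Y$ is a power of $\|z\|^2$. The variable $w_i$ is the pair $(2z_iz_r,\|z\|^2)$, and the constant $1$ is $(\|z\|^2,\|z\|^2)$. Sums and differences are $(XY'\pm X'Y,\,YY')$, and products are $(XX',YY')$.

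List all these forms in order, with their formal degrees as weights and the output pair last. Then $\Phi=XY=P(w)Y^2$. ∎

The equations $v_l=Q_l(v)$ become convex inequalities if we add a large positive definite form. But that form would contribute a complicated function of $z$ and overwhelm $\Phi$. We therefore perturb the equations so that a positive definite form equals exactly $\|z\|^2$ on their solution set. Each product is paired with a feedback term, as in the energy-conserving quadratic circuits that T. Tao [19] used for fluid equations.

Start with the zero map $R:\mathbb R^N\to\mathbb R^N$. For each term $cv_iv_j$ of each $Q_l$, with $i\le j$,
$$\text{add }cv_iv_j\text{ to }R_l\qquad\text{and add }-cv_jv_l\text{ to }R_i.$$
Let $Ez=(z,0)\in\mathbb R^N$, and define
$$h(z,v)=v-Ez-R(v),\qquad\Gamma(z,v)=\|v\|^2+\|v-Ez\|^2.$$

**Lemma 5.** *(a) $\Gamma=\|z\|^2+2v^Th$ identically.*

*(b) Near the origin, $h=0$ defines an analytic function $v(z)$. Uniformly for $\|\omega\|=1$,*
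$$v_l(\tau\omega)=\tau^{d_l}\big(\Phi_l(\omega)+o(1)\big)\qquad(\tau\downarrow0).$$

*Proof.* (a) Each pair of terms cancels in $v^TR(v)$. So $v^Th=\|v\|^2-v^TEz$, which gives the identity.

(b) The implicit function theorem applies because $\partial h/\partial v=I$ at the origin. A feedback term $v_jv_l$ in $R_i$ has weight $d_i+2d_j>d_i$. Substitute $z=\tau\omega$ and $v_l=\tau^{d_l}\hat v_l$, and divide equation $l$ by $\tau^{d_l}$. We obtain a polynomial system in $(\tau,\omega,\hat v)$. At $\tau=0$ it reads
$$\hat v_l=\omega_l\ \ (l\le r),\qquad\hat v_l=Q_l(\hat v)\ \ (l>r).$$
Its solution is $\hat v_l=\Phi_l(\omega)$, and its Jacobian in $\hat v$ is triangular with unit diagonal. By the implicit function theorem and compactness of the sphere, the solution continues to small $\tau$, uniformly in $\omega$. By local uniqueness, it gives $v(\tau\omega)$. ∎

Put $h_0=-\sum_{l=1}^Nh_l$. Let $M$ be $2$ plus the sum of the moduli of all coefficients of $R$. Let $\gamma_1=1$ and $\gamma_i=2$ for $i\ge2$. With scalar $x_i$ and $y=(t,z,v)\in\mathbb R^r\times\mathbb R^r\times\mathbb R^N$, consider
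$$\begin{array}{cll}\min&\sum_{i=1}^r\gamma_i(-x_i^2+x_i+t_i-z_i)&\\ \text{s.t.}&x_i^2-1-t_i\le0,\quad t_i\le1,&i=1,\dots,r,\\ &z_i^2+2z_i-t_i\le0,&i=2,\dots,r,\\ &M\big(\Gamma+\sum_{i=1}^r(2z_i-t_i)\big)+h_j+v_{N-1}v_N\le0,\ &j=0,\dots,N.\end{array}\tag{4}$$
Let $u^*$ be the point with $x_1=\dots=x_r=1$ and $y=0$.

**Theorem 6.** *Problem (4) is an instance of (TRS-C$_r$) with a compact feasible set and integer coefficients of polynomial magnitude. The point $u^*$ is a non-global KKT point satisfying Assumptions 1 and 2 and strict complementarity. It is a strict local minimizer if $\Phi$ is positive definite. It is not a local minimizer if $\Phi$ takes a negative value.*

*Proof.* The quadratic part of $h_j+v_{N-1}v_N$ has modulus at most $(M-1)\|v\|^2$. So each constraint in the last row has a positive definite quadratic part in $(z,v)$, and all constraints are convex. The first row of constraints bounds $t$ and $x$, and the last row then bounds $(z,v)$. The objective is $0$ at $u^*$ and becomes $-2$ if we replace $x_1$ by $-1$. Thus $u^*$ is not a global minimizer.

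Put
$$a_i=1+t_i-x_i^2,\qquad b_i=t_i-2z_i-z_i^2.$$
The functions $(z,h,b,a)$ are local coordinates at $u^*$: successively, $h$ determines $v$, $b$ determines $t$, and $a$ determines $x$. Since $x_i^2-(1+z_i)^2=b_i-a_i$, the objective near $u^*$ equals
$$p=\sum_{i=1}^r\gamma_i\Big(a_i+\frac{b_i-a_i}{x_i+1+z_i}\Big).\tag{5}$$
By Lemma 5(a), the active constraints are
$$-a_i\le0,\qquad-b_i\le0\ \ (i\ge2),\qquad M\Big(2v^Th-\sum_ib_i\Big)+h_j+v_{N-1}v_N\le0.\tag{6}$$

Their differentials at $u^*$ are $-da_i$, $-db_i$ for $i\ge2$, and $dh_j-M\sum_idb_i$ for $j=0,\dots,N$. Since $\sum_{j=0}^Ndh_j=0$, these $2r+N$ differentials span the same space as $da,db,dh$. This proves LICQ.

By (5), $dp=\sum_i\gamma_i(da_i+db_i)/2$ at $u^*$. So the KKT conditions hold for the three groups in (6) with the positive multipliers
$$\frac{\gamma_i}2,\qquad\frac12,\qquad\frac1{2M(N+1)}.$$
On the subspace in Assumption 2(a), we have $dt=0$, $db=0$ and $dh=0$. Hence $dz=0$ and $dv=0$, and the subspace is trivial. Assumption 2(b) is vacuous.

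On the active manifold, the last group in (6) gives $h_0=h_1=\dots=h_N$. Their sum is zero, so $h=0$. The manifold is therefore parametrized by $z$, with
$$v=v(z),\qquad a=0,\qquad b_2=\dots=b_r=0,\qquad b_1=v_{N-1}v_N/M.$$
At $z=\tau\omega$, equation (5) and Lemma 5(b) give
$$p=\frac{v_{N-1}v_N}{M(x_1+1+z_1)}=\frac{\tau^{d_{N-1}+d_N}}{2M}\big(\Phi(\omega)+o(1)\big),\tag{7}$$
uniformly on the unit sphere. Both claims about local optimality follow. ∎

**Example 1 (An instance of (TRS-C) requiring exponential order).** Let $r=1$ and $N\ge3$. Take $Q_l=v_{l-1}^2$ for $2\le l<N$ and $Q_N=\pm v_{N-2}^2$. Problem (4) has $N+3$ variables. By (7), its objective along the active curve is
$$\pm\frac{z^{2^{N-1}}}{2M}\,(1+o(1)).$$
The point $u^*$ is a strict local non-global minimizer for the plus sign, and is not a local minimizer for the minus sign. In both cases all derivatives along the curve of order less than $2^{N-1}$ vanish. For (TRS), in contrast, order two decides local optimality at every non-global KKT point [24].

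When the number of trust regions is unrestricted, the convex part can even be a linear program.

**Theorem 7.** *If $r$ is part of the input, deciding local optimality for (TRS-C$_r$) is $\forall\mathbb R$-hard. This holds with scalar $x_i$, affine $f_j$, a compact feasible set, Assumptions 1 and 2, and strict complementarity.*

*Proof.* Deciding that a system of quadratic equations has no solution in the unit ball is $\forall\mathbb R$-complete [17]. Homogenize the equations with a variable $w_0$, and add the equation $\|w\|^2+v^2-w_0^2=0$. Let $q(y)$ be the sum of the squares of the resulting quadratic forms, where $y=(w,w_0,v)\in\mathbb R^m$. The original system has no solution in the ball exactly when $q$ is positive definite.

Let $\mathcal A$ be the set of nonnegative integer vectors in $\mathbb R^m$ with sum at most $6$. In the Taylor series of $\sqrt{1+\alpha^Ty}$, the coefficient of $y^\beta$ is $\alpha^\beta$ times a nonzero rational number depending only on $\beta$. The matrix $(\alpha^\beta)_{\alpha,\beta\in\mathcal A}$ is nonsingular, since a polynomial of degree at most $6$ is determined by its values on $\mathcal A$. Solving a linear system and scaling, we find rationals $c_\alpha\in[-1,1]$ and $\epsilon>0$ with
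$$\sum_{\alpha\in\mathcal A}c_\alpha\sqrt{1+\alpha^Ty}=\epsilon\big(q(y)-\|y\|^6\big)+O(\|y\|^7).\tag{8}$$
Consider
$$\min\Big\{\sum_{\alpha\in\mathcal A}(-x_\alpha^2+c_\alpha x_\alpha+1+\alpha^Ty):\ x_\alpha^2\le1+\alpha^Ty\ \ (\alpha\in\mathcal A),\ \ \|y\|_\infty\le1\Big\}$$
at the point $x_\alpha=1$, $y=0$.

LICQ holds because each active constraint has its own variable $x_\alpha$. By (8), $\sum_\alpha c_\alpha\alpha=0$, so the KKT conditions hold with multipliers $1-c_\alpha/2>0$. Assumption 2 is vacuous because $\mathcal A$ spans $\mathbb R^m$ and the $x_\alpha$ are nonzero scalars.

On the active manifold, the objective is (8). If $q$ is positive definite, the origin is a strict local minimizer of (8). Otherwise, (8) is negative near the origin along a ray on which $q$ vanishes. ∎

*Proof of Theorem 1.* Theorem 2 gives the global test. Theorems 4(a) and 5 reduce local optimality to POS$_{r-1}$. Lemma 4 and Theorem 6 give the reverse reduction. This proves the equivalence and (a). Corollary 1 and the coefficient bound in Theorem 6 give (b). Theorems 4(b) and 7 give (c). ∎

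The upper bounds used convexity only in the preliminary step of Theorem 5. This has the following consequence.

**Corollary 2.** *Consider an arbitrary program with polynomial objective and inequality constraints, of fixed degree and with rational data. Suppose that LICQ holds at a rational KKT point, and that $G$ restricted to $T$ has at most $r$ nonpositive eigenvalues. Then deciding local optimality of that point reduces in polynomial time to deciding local optimality for the hidden convex problems (4) with $r$ trust regions.*

*Proof.* Diagonalizing $G$ on $T$ by a rational congruence gives a matrix $\Lambda$ with $r$ rows that satisfies (1). Sections 4 and 5 then reduce the problem to POS$_{r-1}$. Apply Lemma 4 and Theorem 6. ∎

## 7. Conclusion

Hidden convexity makes global optimality easy to check under LICQ. By Corollary 2, it gives no worst-case advantage for local optimality over general polynomial programs with the same number of nonpositive curvature directions. Question 1.1 has a negative answer unless P = NP, already with two trust regions. For the original problem (TRS-C), under Assumptions 1 and 2(a), the answer is positive in the arithmetic model. In the bit model it is equivalent to the open problem of whether PosSLP is in P.

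Three questions remain.

1. Does Theorem 5 hold without Assumptions 1 and 2(a)?
2. Is the single-constraint case of [18, Section 4] already PosSLP-hard? Theorem 5 gives the upper bound, but (4) uses many constraints.
3. Is POS$_s$ $\forall\mathbb R$-complete for some fixed $s$? By Theorem 1, this amounts to asking whether a fixed number of trust regions is as hard as arbitrarily many.
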